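# A sharp low-degree hard/easy transition in planted constraint satisfaction problems with growing domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planted RB model has $n$ variables, domain size $d=n^\alpha$, and $t$ random constraints of arity $k$ and tightness $p$. Xu and Zhang argued that it is tractable when $t=rn\ln n$ with $r$ large, and left the hard/easy transition open. We locate this transition, with hardness understood as the failure of polynomial estimators. For $\alpha<1$ it lies at
$$t_c=\frac{1-p}{e\,k(k-1)\,p}\;n\,d^{\,k-1}.$$
Above $(1+\varepsilon)t_c$ the planted solution can be recovered exactly in linear time. Below $(1-\varepsilon)t_c$, polynomials of degree up to a fixed power of $n$ have asymptotically trivial error, and we determine their best correlation with the solution. This lower bound is proved for the RD variant, which has independent tuples and reduces to and from the RB model with an arbitrarily small change of $p$. For polynomials whose monomials mention at most $d^{1-\varepsilon}$ values of each variable, we also find how many variables a monomial must mention. From large constant $r$ up to $t=n^{-\varepsilon}t_c$ the answer is $\Theta((n^k\ln n/t)^{1/(k-1)})$. It is linear in $n$ however large the constant $r$ is.

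**Keywords:** constraint satisfaction problem, planted solution, phase transition, low-degree polynomials, cluster expansion.

## I. Introduction

Random constraint satisfaction problems (CSPs) are a common testing ground for computer science, probability and statistical physics. Once a solution is planted, solving a CSP becomes an inference task. The basic question is then how many constraints an efficient algorithm needs [1].

The RB model [2] is the standard random CSP with growing domains. With $t=rn\ln n$ constraints, and for $\alpha>1/k$ and $p<1-1/k$, it has an exact satisfiability threshold $r_s=-\alpha/\ln(1-p)$. Its planted version [3, 4] generates widely used satisfiable benchmarks. Their value depends on the planted solution being difficult to find.

Xu and Zhang [5] studied the solution space of the planted model in order to explain this difficulty. They observed an easy/hard/easy pattern. For large $r$ they found a single energy valley, and they concluded that such instances are tractable. They closed by asking for a study of the hard/easy transition.

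Average-case hardness against all efficient algorithms cannot at present be proved. A standard substitute is to show that no low-degree polynomial of the input estimates the hidden object [6, 7]. For many planted problems such polynomials match the best known algorithms. Their failure is evidence of hardness rather than a proof, and "hard" has this meaning throughout the paper.

We find that the transition does not occur at any constant $r$. There are three results.

1. If $\alpha<1$ and $t\ge(1+\varepsilon)t_c$, the planted solution can be found in time linear in the size of the instance (Theorem 1).
2. If $t\le\min\{(1-\varepsilon)t_c,\,n^{k-\varepsilon}\}$, polynomials of degree up to a fixed power of $n$ fail in the RD variant, and their optimal correlation has an explicit limit. The same holds when each monomial mentions up to $c(n^k/t)^{1/(k-1)}$ variables and at most $d^{1-\varepsilon}$ values of each (Theorem 2).
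3. If $t\ge Cn\ln n$, exhaustive search on sets of $O((n^k\ln n/t)^{1/(k-1)}+1)$ variables recovers the solution (Theorem 3). When $t$ is polynomially smaller than both $t_c$ and $n^k$, this matches the full form of Theorem 2 up to a constant factor.

The closest earlier work concerns hidden dense subgraphs. Deshpande and Montanari [8] and Hajek, Wu and Xu [9] found message passing thresholds containing the constant $1/e$. Sohn and Wein [7] proved matching low-degree lower bounds for the planted submatrix and planted dense subgraph models. Fu and Sohn [10] extended these to hypergraphs and gave a polynomial-time algorithm for almost exact recovery. Planted Boolean CSPs, including trade-offs between time and density, are treated in [11, 12].

We use the dual certificate method of [7], together with its idea of supporting each term of the certificate on the event that the term avoids the planted set. In the dense subgraph models every vertex is planted independently, and only connected terms are needed. In a CSP every variable has exactly one planted value. Evidence for one value is then evidence against the others, and the connected certificate no longer satisfies the required equations. The main new step is to solve these equations exactly. The coefficients turn out to be those of the Mayer expansion of a hard-core gas, which the classical estimates of [13, 14] control. We also need bounds that hold at every variable of a sparse constraint hypergraph.

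The algorithm starts from tree polynomials, as in [7, 10], and evaluates them by colour coding [15, 16]. We use trees of constant size only. They are followed by repeated thresholding on fresh data, in the spirit of [17].

The paper is organized as follows. Sec. II defines the models and the estimators. Sec. III treats the easy phase, Sec. IV the low-degree hard phase, and Sec. V the cost of recovery below the transition. Sec. VI gives the phase diagram. A counting lemma is proved in Appendix A.

## II. Definitions of the planted models and the estimators

The parameters $k\ge2$, $\alpha>0$ and $0<p<1$ are fixed, and constants may depend on them. We put $q=1-p$, $d=\lceil n^\alpha\rceil$ and $D=\{1,\dots,d\}$, and we assume $n\le t\le n^{O(1)}$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

A planted instance is generated in three steps.

1. Choose the planted solution $\sigma\in D^n$ uniformly.
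2. For $j=1,\dots,t$, choose independently a uniform ordered $k$-tuple $\partial j$ of distinct variables, the *scope* of constraint $j$. Write $G$ for the list of scopes.
3. For each $j$ choose independently a table $R_j:D^{\partial j}\to\{0,1\}$ with $R_j(\sigma_{\partial j})=1$, where 1 means "compatible". In the **planted RB model** the table is uniform among those with $\lceil qd^k\rceil$ ones. In the **planted RD model** [3] every other tuple is compatible independently with probability $q$.

An instance has size of order $td^k$. The two models are equivalent for algorithms in the following sense.

**Lemma 1.** Let $p<p'$. An instance of either model with tightness $p'$ can be turned into an instance of the other with tightness $p$ and the same $\sigma$. This takes $O(td^k)$ operations and random draws, and the total variation error is $o(1)$.

*Proof.* In both models a table with a given number of ones is uniform among those allowing $\sigma_{\partial j}$. For each $j$, draw the number of ones from its law in the target model. By Hoeffding's inequality it exceeds the present number, except with probability $e^{-\Omega(d^k)}$. Change the required number of uniformly chosen zeros into ones. ∎

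From now on we compute in the RD model.

**Labels and entries.** A *label* is a pair $(v,a)$ of a variable and a value. It is *planted* if $\sigma_v=a$. A set of labels is *consistent* if it has at most one label for each variable. An *entry* is a pair $(j,x)$ with $x\in D^{\partial j}$. It contains the $k$ labels $(v,x_v)$, and it is planted if all of them are. Put
$$\chi_{j,x}=\frac{R_j(x)-q}{\sqrt{pq}},\qquad \mu=\sqrt{p/q},\qquad \chi_H=\prod_{(j,x)\in H}\chi_{j,x}.$$
Given $\sigma$ and $G$, the $\chi_{j,x}$ are independent. A planted one equals $\mu$. Every other one has mean 0 and variance 1.

**Estimators.** Let $\mathcal P(L,M)$ be the set of polynomials in the $R_j(x)$ in which every monomial mentions at most $L$ variables and at most $M$ values of each variable. The coefficients may be arbitrary functions of $G$. We call $L$ the *width*. Every polynomial of degree at most $\min\{L/k,M\}$ belongs to $\mathcal P(L,M)$. Define the *gain*
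$$\Gamma(L,M)=\sup_{f\in\mathcal P(L,M)}\frac{\big(d\;\mathbb E[f\,\mathbf 1(\sigma_v=a)]\big)^2}{\mathbb E f^2}.$$
By symmetry it does not depend on $(v,a)$. The least mean squared error in estimating the unit vector $(\mathbf 1(\sigma_v=a))_{a\in D}$ by such polynomials is $1-\Gamma/d$. Thus $\Gamma=1$ corresponds to guessing and $\Gamma=d$ to exact recovery.

**The effective density.** Put
$$\lambda=\frac{k\mu^2t}{nd^{k-1}},\qquad \lambda_c=\frac1{e(k-1)},$$
so that $t/t_c=\lambda/\lambda_c$. Let
$$\omega_i(\lambda)=\frac{((k-1)i+1)^{i-1}}{i!}\,\lambda^i,\qquad X(\lambda)=\sum_{i\ge0}\omega_i(\lambda).$$
By Stirling's formula the series converges exactly when $\lambda\le\lambda_c$. By Lagrange inversion its sum is then the smallest positive solution of $X=\exp(\lambda X^{k-1})$. In particular $X(\lambda)\le e^{1/(k-1)}$.

For a set $J$ of constraints, let $V(J)$ be the union of their scopes. A connected $J$ is a *tree* if $|V(J)|=(k-1)|J|+1$. When a root $v$ is specified, the empty set is a tree with $V(\emptyset)=\{v\}$. On $N=(k-1)i+1$ given vertices there are $(N-1)!\,N^{i-1}/(i!\,((k-1)!)^i)$ $k$-uniform hypertrees [18]. Hence for fixed $i$,
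$$\Big(\frac{\mu^2}{d^{k-1}}\Big)^i\;\mathbb E\,\#\{\text{trees }J:\ |J|=i,\ v\in V(J)\}=(1+o(1))\,\omega_i(\lambda).\tag{1}$$

## III. The easy phase

In this section we show that the divergence of the series $X(\lambda)$ leads to an algorithm.

**Theorem 1.** Let $\alpha<1$, $\varepsilon>0$ and $t\ge(1+\varepsilon)t_c$. In the planted RB and RD models there is a randomized algorithm that outputs $\sigma$ w.h.p. and uses $O_\varepsilon(td^k)$ arithmetic operations and random draws.

Since $t_c$ is continuous in $p$, by Lemma 1 it suffices to treat the RD model.

### A. Tree polynomials

Fix an integer $B$ and give variable $v$ the colour $v\bmod B$. A tree is *colourful* if its variables have distinct colours. Define
$$f_{v,a}=\sum_{J}\ \sum_{\tau\in D^{V(J)},\ \tau_v=a}\Big(\frac{\mu}{d^{k-1}}\Big)^{|J|}\prod_{j\in J}\chi_{j,\tau_{\partial j}},\tag{2}$$
where $J$ runs over the colourful trees rooted at $v$. Then $f_{v,a}\in\mathcal P(B,1)$.

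All the $f_{v,a}$ can be computed in $O_B(td^k)$ operations. Let $\Phi_{v,a}(C)$ be the part of (2) with colour set $C$. It is 0 if $C$ misses the colour of $v$, and 1 if $C$ consists of that colour alone. Otherwise let $c^*$ be the least other colour in $C$. Removing the constraint at $v$ that leads towards $c^*$ gives
$$\Phi_{v,a}(C)=\frac{\mu}{d^{k-1}}\sum_{j:\,v\in\partial j}\ \sum_{x:\,x_v=a}\chi_{j,x}\sum_{(C_u)}\ \prod_{u\in\partial j}\Phi_{u,x_u}(C_u).$$
The last sum is over the partitions $(C_u)_{u\in\partial j}$ of $C$ into nonempty sets with $c^*\notin C_v$.

Write $(B)_N=B(B-1)\cdots(B-N+1)$ and
$$Y_B(\lambda)=\sum_{i\ge0}\omega_i(\lambda)\,\frac{(B)_{(k-1)i+1}}{B^{(k-1)i+1}}.$$
As $B\to\infty$ this increases to $X(\lambda)$, which is infinite for $\lambda>\lambda_c$.

**Lemma 2.** Let $\alpha<1$, let $\lambda$ tend to a positive constant $\lambda_0$, and put $Y=Y_B(\lambda_0)$. Conditionally on $\sigma$, and uniformly in the labels:

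- (a) $\mathbb Ef_{v,\sigma_v}=Y+o(1)$;
- (b) $\mathbb Ef_{v,a}^2=Y+o(1)$ for $a\ne\sigma_v$;
- (c) $\mathbb Ef_{v,a}^4=O(1)$ for every $a$;
- (d) $\operatorname{Cov}(f_{v,a}^i,f_{v',a'}^i)=o(1)$ for $v\ne v'$ and $i=1,2$.

*Proof.* In (a) only $\tau=\sigma$ contributes. The claim follows from (1), because the non-root variables of a tree form a uniformly random set.

For the other claims, expand a product of at most four of the $f$'s. A term specifies, for each factor, the indices of a tree, their scopes and an assignment. Group the terms into boundedly many patterns, according to which indices, variables and labels coincide and which labels are planted. For a given pattern let

- $m$ be the number of distinct constraints;
- $w$ be the number of distinct variables other than the root variables;
- $b_u$ be the number of distinct non-planted labels of variable $u$ other than the root labels;
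- $\nu_u$ be the number of trees in which $u$ occurs as a non-root.

Put $b=\sum_u b_u$ and $\nu=\sum_u\nu_u$. The pattern has $O(t^mn^wd^b)$ terms. Each has coefficient $O(d^{-\nu})$, and its scopes occur with probability $O(n^{-km})$. Since $t=O(nd^{k-1})$, the expectations of these terms have total absolute value
$$O\Big((d/n)^{(k-1)m-w}\;d^{\,w+b-\nu}\Big).\tag{3}$$

Build the union of the trees from the roots, one constraint at a time. Each constraint adds at most $k-1$ variables, so $(k-1)m\ge w$. Equality requires the union to be a forest with one root variable in each component.

A term has expectation zero if some non-planted entry occurs in only one tree. In every other term, each label counted by $b_u$ occurs in at least two trees, so $\nu_u\ge2b_u$. If $u$ is not a root variable, then also $\nu_u\ge1$. Hence $\nu_u\ge1+b_u$ for such $u$, with equality only if $(\nu_u,b_u)$ is $(1,0)$ or $(2,1)$. Therefore $\nu\ge w+b$, the quantity (3) is $O(1)$, and (c) follows.

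For (d), the terms in which a tree rooted at $v$ meets a tree rooted at $v'$ have $(k-1)m>w$. They contribute $O(d/n)$. Every other term is the product of a term of $\mathbb Ef_{v,a}^i$ and a term of $\mathbb Ef_{v',a'}^i$. The products not obtained in this way share a variable or an index. This costs a factor $O(1/n)$ in the count, so they contribute $O(1/n)$.

For (b), only the patterns in which both exponents in (3) vanish matter. In these, each non-root variable either occurs once with its planted value, or occurs twice with a common non-planted value. An entry containing a non-planted label must lie in both trees. Its non-root variables then occur twice, so all its labels are non-planted. Starting from the non-planted root, we conclude that the two trees and their assignments coincide, and that no label is planted. A tree with $i$ constraints then contributes $(\mu/d^{k-1})^{2i}(d-1)^{(k-1)i}$, and (1) gives (b). ∎

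### B. Amplification

Call an array $z=(z_{v,a})$ a *$\rho$-hint* with bound $K\ge1$ if, writing $\|z_v\|^2=\sum_az_{v,a}^2$,
$$|z_{v,a}|\le K,\qquad \|z_v\|^2\le K\rho d,\qquad \frac1n\sum_v\|z_v\|^2\le\rho d,\qquad \frac1n\sum_vz_{v,\sigma_v}\ge\frac12 .$$

*Proof of Theorem 1.* Use $\lfloor(1+\varepsilon/2)t_c\rfloor$ constraints to compute the $f_{v,a}$. At least $\delta nd^{k-1}$ constraints remain, for some $\delta=\delta(\varepsilon)\in(0,1)$. Put
$$c_1=p^24^{-k-2}\delta,\qquad \rho_0=c_1^2/32,$$
and choose $B$ so that $Y=Y_B((1+\varepsilon/2)\lambda_c)\ge2/\rho_0$.

Let $z=f/Y$. By Lemma 2 and Chebyshev's inequality there is a constant $C_0$ such that w.h.p.
$$\frac1n\sum_vz_{v,\sigma_v}\ge\frac34,\qquad \frac1n\sum_vz_{v,\sigma_v}^2\le C_0,\qquad \frac1n\sum_v\|z_v\|^2\le\rho_0d.$$
Replace $z_{v,a}$ by zero whenever $|z_{v,a}|>K$ or $\|z_v\|^2>K\rho_0d$. This affects at most a fraction $C_0/K^2+1/K$ of the planted labels. By the Cauchy–Schwarz inequality, the first average loses less than $1/4$ when $K$ is a large constant. We now have a $\rho_0$-hint.

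Run rounds $i=0,1,\dots,i_*$, where $i_*=\lceil2\log_2\ln n\rceil$. Round $i$ starts with a $\rho_i$-hint $z$, where $\rho_i=4^{-i}\rho_0$. It uses $n\Delta_i$ fresh constraints, where $\Delta_i=\lfloor\delta2^{-i-1}d^{k-1}\rfloor$. Let $J_v$ be the set of these whose first variable is $v$. Compute
$$h_{v,a}=\sum_{j\in J_v}\ \sum_{x:\,x_v=a}\chi_{j,x}\prod_{u\in\partial j\setminus v}z_{u,x_u},\qquad z'_{v,a}=\mathbf 1\big(h_{v,a}\ge\mu2^{-k-1}\Delta_i\big).$$

To analyse the round, put
$$P_v=\sum_{j\in J_v}\prod_{u\in\partial j\setminus v}z_{u,\sigma_u},\qquad Q_v=\sum_{j\in J_v}\prod_{u\in\partial j\setminus v}\|z_u\|^2.$$
Given the first variable of a scope, the others are within total variation $O(1/n)$ of independent uniform variables. Hence $\mathbb EP_v\ge(2^{1-k}-o(1))\Delta_i$ and $\mathbb EQ_v\le(1+o(1))\Delta_i(\rho_id)^{k-1}$. The summands are bounded by $K^{k-1}$ and $(K\rho_id)^{k-1}$ respectively. By Bernstein's inequality, except with probability $ne^{-\Omega(\Delta_i)}$, all $v$ satisfy
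$$P_v\ge2^{-k}\Delta_i,\qquad Q_v\le2\Delta_i(\rho_id)^{k-1}.$$

Fix such scopes. The $h_{v,a}$ use disjoint sets of entries, so they are independent. The mean of $h_{v,a}$ is $\mu P_v$ for $a=\sigma_v$ and zero otherwise. Hoeffding's inequality gives
$$\Pr\big[z'_{v,a}\ne\mathbf 1(\sigma_v=a)\big]\le\exp\Big(-\frac{p^24^{-k-1}\Delta_i}{(\rho_id)^{k-1}}\Big)\le e^{-c_12^i/\rho_0}\le\frac{\rho_i}{16},\tag{4}$$
where the last step uses $e^{-y}\le2/y^2$.

For large $n$ we have $\rho_id\ge d/\ln^5n$ in every round. By Chernoff's bound, except with probability $n^{-\omega(1)}$, every $z'_v$ has at most $\rho_{i+1}d$ ones and at least half of the planted labels are kept. So $z'$ is a $\rho_{i+1}$-hint.

In round $i_*$ the probability (4) is $e^{-\Omega(\ln^2n)}$, so w.h.p. $z'$ is exactly the indicator of $\sigma$. Each table is read in at most one round, and the total cost is $O(td^k)$. ∎

## IV. The low-degree hard phase

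In this section we show that below $t_c$ the tree polynomials (2) are asymptotically optimal among polynomials of far greater width.

**Theorem 2.** For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. In the planted RD model suppose that
$$t\le\min\{(1-\varepsilon)t_c,\ n^{k-\varepsilon}\},\qquad 1\le L\le c\Big(\frac{n^k\ln(1/\lambda)}{t}\Big)^{1/(k-1)},\qquad 1\le M\le d^{1-\varepsilon}.$$
Then $\Gamma(L,M)\le X(\lambda)+o(1)$. If also $L\to\infty$, then
$$\Gamma(L,M)=X(\lambda)+o(1).$$

In particular the mean squared error is $1-O(1/d)$. For $\alpha<1$ and small $\varepsilon$, the condition $t\le n^{k-\varepsilon}$ follows from $t\le t_c$.

The constraint hypergraph enters the proof through the sums
$$W_v(\theta)=\sum_J\mu^{2|J|}\,(\theta/d)^{|V(J)|-1}.$$
Here $J$ runs over the connected sets of constraints with $v\in V(J)$ and $|V(J)|\le L$, including the empty set. The following lemma is proved in Appendix A.

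**Lemma 3.** If $c$ is small enough, there are constants $\theta>1$ and $C$ such that, under the assumptions of Theorem 2:

- (a) $\mathbb EW_v(\theta_n)\le X(\lambda)+o(1)$ for every sequence $\theta_n\to1$;
- (b) with probability $1-o(1/d)$, $\ \max_uW_u(\theta)\le(\ln n)^C$.

Call $G$ *good* if the bound in (b) holds. Fix a label $o=(v,a)$. We shall construct a random variable $U$, which may depend on $\sigma$, such that
$$\mathbb E[fU]=d\;\mathbb E[f\,\mathbf 1(\sigma_v=a)]\qquad\text{for all }f\in\mathcal P(L,M).\tag{5}$$
The Cauchy–Schwarz inequality then gives $\Gamma\le\mathbb EU^2$.

When $G$ is not good we take $U=d\,\mathbf 1(\sigma_v=a)$. This contributes $d\cdot o(1/d)=o(1)$ to $\mathbb EU^2$. In the next two subsections a good $G$ is fixed, and expectations are conditional on it.

### A. The certificate

Let $\mathcal H$ be the family of sets of entries that mention at most $L$ variables and at most $M$ values of each. It is closed under taking subsets, so the $\chi_H$ with $H\in\mathcal H$ span $\mathcal P(L,M)$.

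Let $\Lambda(H)$ be the set of labels in $H$, and let $\Lambda^+(H)=\Lambda(H)\cup\{o\}$. Let $m_u(H)\le M+1$ be the number of labels of variable $u$ in $\Lambda^+(H)$, and put
$$N(H)=\prod_u(d)_{m_u(H)}.$$
Given $\sigma$, the mean of $\chi_H$ is $\mu^{|H|}$ if all entries of $H$ are planted, and zero otherwise. Therefore
$$d\;\mathbb E[\chi_H\mathbf 1(\sigma_v=a)]=\frac{d\,\mu^{|H|}}{N(H)}\;\mathbf 1\big(\Lambda^+(H)\text{ is consistent}\big).\tag{6}$$

Regard $H$ as a hypergraph whose vertices are the labels in $\Lambda^+(H)$, and split it into connected components. The *root component* is the one containing $o$. It may have no entries. Let $I_H$ be the graph on the components in which two are adjacent when they mention a common variable. Different components have no label in common, so adjacent components are inconsistent with each other.

If some component of $F\in\mathcal H$ is itself inconsistent, put $\varphi(F)=0$. Otherwise put
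$$\varphi(F)=\sum_{A}(-1)^{|A|},$$
where $A$ runs over the edge sets of the connected spanning subgraphs of $I_F$. Let $\Omega_F$ be the event that no label of $\Lambda^+(F)$ is planted. It has positive probability because $M+1<d$. Define
$$U=\sum_{F\in\mathcal H}\frac{d\,\mu^{|F|}\varphi(F)}{N(F)}\;\chi_F\;\frac{\mathbf 1(\Omega_F)}{\Pr[\Omega_F]}.\tag{7}$$

**Lemma 4.** For every $H\in\mathcal H$, $\ \mathbb E[U\chi_H]$ equals the right side of (6).

*Proof.* On $\Omega_F$ no entry of $F$ is planted. For such $\sigma$, the mean of $\chi_F\chi_H$ vanishes unless $F\subseteq H$ and all entries of $H\setminus F$ are planted. In that case it equals $\mu^{|H\setminus F|}$.

Given $\Omega_F$, the $\sigma_u$ are independent, and $\sigma_u$ is uniform on $d-m_u(F)$ values. The entries of $H\setminus F$ can all be planted only if $\Lambda(H\setminus F)$ is consistent and disjoint from $\Lambda^+(F)$. The conditional probability is then
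$$\prod_{u\text{ mentioned by }H\setminus F}\frac1{d-m_u(F)}=\frac{N(F)}{N(H)}.$$
Disjointness means that $F$ is a union of components of $H$ that includes the root component. Summing over such $F$,
$$\mathbb E[U\chi_H]=\frac{d\,\mu^{|H|}}{N(H)}\sum_F\varphi(F)\;\mathbf 1\big(\Lambda(H\setminus F)\text{ is consistent}\big).\tag{8}$$

Suppose that some component of $H$ is inconsistent. It lies in $F$ or in $H\setminus F$, so every term of (8) vanishes, and so does (6).

Otherwise $\Lambda^+(H)$ is consistent exactly when $I_H$ has no edges. The indicator of this is $\sum_A(-1)^{|A|}$, where $A$ runs over all sets of edges of $I_H$. Classify $A$ by the union $F$ of the components that $A$ connects to the root component. The edges inside $F$ give the factor $\varphi(F)$. The edges outside $F$ are unrestricted, and they give the indicator that $\Lambda(H\setminus F)$ is consistent. This is the sum in (8). ∎

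Thus (5) holds.

### B. The norm of the certificate

On $\Omega_F\cap\Omega_{F'}$ no entry of $F\cup F'$ is planted, so different terms of (7) are orthogonal. Hence
$$\mathbb EU^2=d^2\sum_{F\in\mathcal H}\frac{\mu^{2|F|}\varphi(F)^2}{N(F)^2\Pr[\Omega_F]}\le d^2\sum_{F\in\mathcal H}\mu^{2|F|}\varphi(F)^2\Big(\frac{\kappa}{d^2}\Big)^{|\Lambda^+(F)|},\tag{9}$$
where $\kappa=(1-(M+1)/d)^{-3}=1+o(1)$.

Only those $F$ with consistent components contribute. Such a component $\gamma$ is a connected set $J$ of constraints together with an assignment to $V(J)$. We call it a *polymer*, and we write $|\gamma|=|J|$ and $s(\gamma)=|V(J)|\le L$. Let $\gamma_0$ be the root component.

Let $T(F)$ be the number of spanning trees of $I_F$. Penrose's inequality [13] states that $|\varphi(F)|\le T(F)$. A spanning tree is determined by the parent of each $\gamma\ne\gamma_0$, and $\gamma$ has at most $Ms(\gamma)$ neighbours in $I_F$. Therefore
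$$\varphi(F)^2\le T(F)\prod_{\gamma\ne\gamma_0}Ms(\gamma).\tag{10}$$

Give each nonempty polymer the weight
$$w(\gamma)=Ms(\gamma)\,\mu^{2|\gamma|}(\kappa/d^2)^{s(\gamma)}.$$
Put $\zeta=1/\ln n$ and $\theta_n=\kappa e^\zeta$, so that $\theta_n\to1$ and $s\theta_n^s=O(\theta^{s-1})$ uniformly in $s$. A set $J$ carries $d^{|V(J)|}$ assignments. Since $G$ is good, for large $n$ every variable $u$ satisfies
$$\sum_{\gamma\text{ mentioning }u}w(\gamma)e^{\zeta s(\gamma)}=O\Big(\frac Md\,W_u(\theta)\Big)\le\zeta.\tag{11}$$

This is the Kotecký–Preiss condition [14], and we use it in the usual way. Consider the trees of distinct polymers that are rooted at $\gamma$, have depth at most $h$, and in which neighbours mention a common variable. Let $\Psi_h(\gamma)$ be the sum, over these trees, of the product of the weights of the non-root polymers. Then $\Psi_0=1$. By induction and (11),
$$\Psi_{h+1}(\gamma)\le\prod_{\gamma'\text{ sharing a variable with }\gamma}\big(1+w(\gamma')\Psi_h(\gamma')\big)\le e^{\zeta s(\gamma)}.$$

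A set $F$ together with a spanning tree of $I_F$ is one such tree, rooted at $\gamma_0$. Inserting (10) into (9) therefore gives
$$\mathbb EU^2\le d^2\sum_{\gamma_0}\mu^{2|\gamma_0|}\Big(\frac{\theta_n}{d^2}\Big)^{s(\gamma_0)}=\theta_nW_v(\theta_n).\tag{12}$$
The equality holds because the value of $v$ in $\gamma_0$ is fixed, so that each $J$ carries $d^{|V(J)|-1}$ assignments.

### C. Proof of Theorem 2

Average (12) over good $G$, and add the $o(1)$ from the other $G$. Lemma 3(a) gives $\Gamma(L,M)\le X(\lambda)+o(1)$.

For the reverse inequality, pass to a subsequence along which $\lambda\to\lambda_0$. If $\lambda_0=0$, the constant polynomial gives $\Gamma\ge1=X(0)$. If $\lambda_0>0$, then $t\le n^{k-\varepsilon}$ forces $\alpha<1$. Lemma 2 gives
$$d\;\mathbb E[f_{v,a}\mathbf 1(\sigma_v=a)]=Y_B(\lambda_0)+o(1),\qquad \mathbb Ef_{v,a}^2=Y_B(\lambda_0)+o(1).$$
So $\Gamma\ge Y_B(\lambda_0)-o(1)$ as soon as $L\ge B$. Letting $B\to\infty$ finishes the proof. ∎

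## V. The cost of recovery below the transition

In this section we show that the width in Theorem 2 cannot be much improved.

**Theorem 3.** There is a constant $C$ with the following property. Let $t\ge Cn\ln n$ and
$$s=\max\Big\{k,\ \big\lceil(Cn^k\ln n/t)^{1/(k-1)}\big\rceil\Big\}.$$
In the planted RB and RD models, $\sigma$ can be recovered w.h.p. in time $d^s\,n^{O(1)}$. In the RD model, $\Gamma(s,1)=(1-o(1))\,d$.

*Proof.* By Lemma 1 it suffices to treat the RD model. Fix a set $A$ of $s$ variables, and consider the subinstance formed by the constraints inside $A$. The degree of a variable in it is binomial with mean
$$\frac{tk\,(s-1)_{k-1}}{(n)_k}\ge Ck^{2-k}\ln n.$$
Call $A$ *dense* if all these degrees are at least $C'\ln n$, where $C'=Ck^{2-k}/2$. For large $C$, Chernoff's bound shows that $A$ is dense except with probability $1/(n^2d)$.

Let $Z$ be the number of solutions of the subinstance other than $\sigma_A$. Take two assignments to $A$, and suppose that there are exactly $i\ge1$ variables on which at least one of them differs from $\sigma$. If $A$ is dense, at least $iC'\ln n/k$ of its constraints meet these variables. For both assignments to be solutions, each of these constraints must allow a specified non-planted tuple. So for dense $A$ and large $C$,
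$$\mathbb E[Z^2\mid G]\le\sum_{i\ge1}\big(nd^2q^{C'\ln n/k}\big)^i\le\frac1{n^2d}.$$

Cover the variables by at most $n$ sets of size $s$. W.h.p. each of these subinstances has the restriction of $\sigma$ as its only solution, and exhaustive search finds it.

For the last claim take $A\ni v$ and
$$f=\mathbf 1(A\text{ is dense})\sum_{\tau\in D^A,\ \tau_v=a}\ \prod_{j:\,\partial j\subseteq A}R_j(\tau_{\partial j}).$$
Then $f\in\mathcal P(s,1)$, and $|f-\mathbf 1(\sigma_v=a)|\le Z$ when $A$ is dense. The mean squared error is at most $2/(n^2d)$, so $\Gamma(s,1)\ge(1-2/n^2)\,d$. ∎

The proof also shows that in this range $\sigma$ is w.h.p. the only solution. Solving the instance and recovering $\sigma$ are therefore the same task.

## VI. Phase diagram of the over constrained instances

We collect the results for $\alpha<1$. The statements about polynomials refer to the RD model with $1\le M\le d^{1-\varepsilon}$.

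| Number of constraints | Result |
|---|---|
| $t=rn\ln n$, with $r$ any large constant | Recovery by polynomials takes width $\Theta(n)$. |
| $t=n^{1+\beta}$, with $0<\beta<(k-1)\alpha$ | Recovery by polynomials takes width $\Theta\big(n^{1-\beta/(k-1)}(\ln n)^{1/(k-1)}\big)$. |
| $t=xt_c$, with fixed $0<x<1$ | The gain is $X(x\lambda_c)+o(1)$ for all growing widths up to $cn/d$. |
| $t=xt_c$, with fixed $x>1$ | The gain is unbounded as the width grows, and $\sigma$ is found in linear time. |

For $\alpha\ge1$, Theorem 2 applies to every $t\le n^{k-\varepsilon}$, while Theorem 3 gives polynomial time for $t\ge Cn^k\ln n$. In this case we obtain the exponent $k$ of the transition, but not its constant.

In the usual parametrization $t=rn\ln n$, the transition point for $\alpha<1$ is
$$r_c=\frac{1-p}{e\,k(k-1)\,p}\cdot\frac{n^{(k-1)\alpha}}{\ln n},$$
which diverges with $n$. Two informal remarks relate this to [5].

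First, the energy valley of [5] is computed up to an error that is a small multiple of $t$. An uninformed assignment agrees with $\sigma$ on a fraction of about $1/d$ of the variables. At overlaps $o(1)$ the valley has depth $o(t)$, which is within that error. So the valley does not show that an algorithm can begin to descend.

Second, the belief propagation experiments of [5] use $n=50$, $k=2$, $\alpha=0.8$ and $p=0.4$. For these values the formula gives $r_c\approx1.04\,r_s$, so the two scales are not yet separated. For $n=10^4$ and the same parameters it gives $r_c\approx30\,r_s$.

## VII. Conclusion

For $\alpha<1$, the planted RB and RD models can be solved in linear time above $t_c$. Below $t_c$, in the RD model, polynomials of the stated widths do asymptotically no better than sums over small trees, provided that their monomials mention at most $d^{1-\varepsilon}$ values of each variable. This is evidence that the model produces hard satisfiable instances at every large constant density, and at densities larger by a power of $n$.

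Three questions remain. The first is whether the restriction on the number of values can be removed. It matters only for polynomials of degree above $d^{1-\varepsilon}$. The second is whether the factor $(\ln n)^{1/(k-1)}$ between Theorems 2 and 3 can be removed when $t$ is proportional to $t_c$. The third is whether the belief propagation iteration itself, which we have not analysed, succeeds exactly above $t_c$.

## Appendix A

In this appendix we prove Lemma 3. We first bound a sum over spanning structures in an arbitrary weighted hypergraph. We then apply this bound twice, once on average over $G$ and once for a fixed $G$.

**Skeletons.** Let $J$ be a connected family of $k$-sets, called edges, rooted at $v$. Explore it with a queue that initially holds only $v$. At each step remove the first variable $u$ from the queue. Among the edges of $J$ through $u$, choose by a fixed rule an inclusion-minimal family covering all undiscovered neighbours of $u$. Declare these neighbours discovered, and append them to the queue in increasing order.

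The chosen edges form the *skeleton* of $J$, which covers $V(J)$. The other edges of $J$ are *chords*.

**Lemma 5.** Consider a finite family of $k$-sets $g$, with repetitions allowed and with weights $y_g\ge0$. Suppose that the edges containing any given $i$ variables have total weight at most $a_i$. If $\eta>0$, $s\ge1$ and $X_0\ge1$ satisfy
$$S:=\sum_{i=1}^{k-1}s^{i-1}a_i(\eta X_0)^{k-i}\le\ln X_0,$$
then
$$\sum_T\eta^{|V(T)|-1}\prod_{g\in T}y_g\le X_0,$$
where $T$ runs over the skeletons rooted at $v$ with at most $s$ variables.

*Proof.* We claim that from any state of the exploration with $\ell$ variables in the queue, the continuations have total weight at most $X_0^\ell$. Here each chosen edge has weight $y_g$ and each newly discovered variable has weight $\eta$. The claim is clear for $\ell=0$. There are at most $s$ steps, so we may use backward induction on the number of steps made.

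By the induction hypothesis, the total weight is at most $X_0^{\ell-1}$ times the sum over the choices for the current step, where each new variable now has weight $\eta X_0$. By minimality, every edge of the chosen family has a new variable that lies in no other edge of the family. So in each of the $m!$ orderings of a family of size $m$, every edge discovers at least one variable.

Given the earlier edges, the next edge contains $u$ and $i-1$ other discovered variables, for some $1\le i\le k-1$. Its choices have total weight at most $S$. The step therefore contributes at most $\sum_mS^m/m!\le X_0$. ∎

**Choice of constants.** Put $X_0=e^{1/(k-1)}$, and define $\theta>1$ by $\theta^{2(k-1)}(1-\varepsilon)=1-\varepsilon/2$. Let
$$\beta=2\mu^2tL^{k-1}/n^k.$$
The assumption on $L$ gives
$$e^\beta\le\lambda^{-c'}\ \text{ with }c'=2\mu^2c^{k-1},\qquad \frac{Ld}n\le c\Big(\frac{k\mu^2\ln(1/\lambda)}\lambda\Big)^{1/(k-1)}.$$
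We claim that for small $c$ and all $\lambda\le(1-\varepsilon)\lambda_c$,
$$\lambda\sum_{i=1}^{k-1}\Big(\frac{kLd}n\Big)^{i-1}\big(\theta^2e^\beta X_0\big)^{k-i}\le\frac{1-\varepsilon/3}{k-1}.\tag{13}$$

The term $i=1$ is at most $e\,\theta^{2(k-1)}\lambda^{1-(k-1)c'}$. This is increasing in $\lambda$, and its value at $(1-\varepsilon)\lambda_c$ tends to $(1-\varepsilon/2)/(k-1)$ as $c\to0$. Each other term is $O(c\,\lambda^{1/(k-1)-kc'}\ln(1/\lambda))$, which is $O(c)$ uniformly in $\lambda$. This proves (13).

**The average over $G$.** Take one edge for each pair consisting of an index $j\le t$ and a $k$-set, and give it weight $y=\mu^2/\binom nk$. Then $\mathbb EW_v$ is at most the corresponding sum over the connected sets in this family. We may take
$$a_i=\mu^2t(k/n)^i=\lambda d^{k-1}(k/n)^{i-1}.$$

The edges inside a set of $s$ variables, $2\le s\le L$, have total weight at most $\mu^2t(s/n)^k\le\beta(s-1)$. Summing over the chords therefore multiplies the weight of a skeleton by at most $e^{\beta(s-1)}$. By (13), Lemma 5 applies with $\eta=\theta^2e^\beta/d$ and size bound $L$. It gives
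$$\mathbb EW_v(\theta^2)\le X_0.\tag{14}$$

*Proof of Lemma 3(a).* By (14), once $\theta_n\le\theta$, the sets with more than $s$ variables contribute at most $X_0\theta^{-s}$.

Fix $s$ and put $\xi=(t/n^k)^{1/(k-1)}$. Then $\xi=o(1)$ and $\xi n/d=O(1)$. The sets with $s'\le s$ variables and $m$ constraints contribute
$$O\big((n/d)^{s'-1}(C_s\xi^{k-1})^m\big)=O\big(C_s^m\,\xi^{(k-1)m-s'+1}\big),$$
where $C_s$ depends only on $s$ and the fixed parameters. A connected set that is not a tree has $(k-1)m\ge s'$, so such sets contribute $o(1)$ in total. By (1), the trees contribute at most $X(\lambda)+o(1)$. Now let $s\to\infty$. ∎

*Proof of Lemma 3(b).* Put $s_0=\lceil\ln^2n\rceil$, let $K$ be a large constant, and split $W_u(\theta)$ into three parts.

The first part comes from the sets with more than $s_0$ variables. By (14) its expectation is at most $X_0\theta^{-s_0}=n^{-\omega(1)}$.

The second part comes from the sets with at most $s_0$ variables and at least $K$ chords. Its expectation is at most
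$$X_0\sum_{m\ge K}(\mu^2ts_0^k/n^k)^m.$$
Since $t\le n^{k-\varepsilon}$, this is at most $1/(n^2d)$ when $K$ is large. By Markov's inequality, with probability $1-o(1/d)$ the first two parts are each at most 1 for every $u$.

The third part comes from the sets with at most $s_0$ variables and fewer than $K$ chords. By Chernoff's bound, with probability $1-n^{-\omega(1)}$ every set of $i\le k$ variables lies in at most
$$(1+\varepsilon/4)\,t(k/n)^i+\ln^2n$$
scopes. On this event apply Lemma 5 to $G$ itself, with $y=\mu^2$, $\eta=\theta/d$ and size bound $\min\{L,s_0\}$. By (13), for large $n$,
$$S\le\frac{(1+\varepsilon/4)(1-\varepsilon/3)}{k-1}+\frac{(\ln n)^{O(1)}}d\le\ln X_0.$$
So these skeletons have total weight at most $X_0$, for every root $u$.

On the same event, a set of at most $s_0$ variables contains at most $2s_0^k\ln^2n$ scopes. Adding fewer than $K$ chords therefore multiplies the total weight by $(\ln n)^{O(1)}$. ∎
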